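# Sequential One-Sided Testing of Markov Chains: Sharp Thresholds for Adapting to Stationary Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-sided sequential tests of a known finite, irreducible, aperiodic Markov chain with entropy rate $h>0$. Against an unknown ergodic Markov alternative, a single test can asymptotically match Wald's sequential probability ratio test (SPRT), which is told the alternative. We determine how far this extends to stationary alternatives with arbitrary memory that use only transitions allowed by the null.

Suppose the stopping time of the SPRT has tail at most $e^{-\lambda n+o(n)}$. We find an explicit threshold $\lambda_c(r)$, built from the Rényi entropy rates of the null, such that one test can have a finite $r$th moment against all such alternatives if and only if $\lambda>\lambda_c(r)$. For a uniform i.i.d. null, $\lambda_c(1)=h/2$. In particular, every test has infinite expected stopping time at some mixing alternative where the SPRT has an exponential tail. Above $\lambda_c(1)$, one plug-in estimator, which is not computationally efficient, attains the optimal first-order expected stopping time at every ergodic alternative. Above $h$, it also retains the exponential tail of the SPRT.

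## I. Introduction

A monitor for an engineered system usually has a good model of normal operation and no model of failure. Fields, Javidi and Shekhar [1] formalize this as a one-sided sequential test of a known Markov chain. They replace the unknown alternative in the SPRT [2] by an online estimate, and show that the resulting test adapts to the difficulty of the instance.

Their guarantee assumes that the faulty system is again a first-order Markov chain. A fault need not respect the memory of the nominal model, and [1] closes by proposing richer estimators, such as context trees and recurrent networks, for data with unspecified dependence. The type-1 error bound holds for every estimator. We ask whether any estimator preserves the bound on the stopping time.

Some condition is needed, since a stationary process can imitate the null for so long that even the SPRT is slow. The natural condition is that the SPRT be fast, and an exponential tail might seem more than enough. We show that the answer depends on the exponent. Over stationary alternatives that use only transitions allowed by the null, there are three regimes.

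| Tail exponent of the SPRT | Best guarantee without knowing the alternative |
|---|---|
| $0<\lambda\le\lambda_c(1)$ | The mean is infinite at some alternative. |
| $\lambda_c(1)<\lambda<h$ | The mean is finite, and first-order optimal at ergodic alternatives. The worst-case tail is $t^{-r+o(1)}$, where $\lambda_c(r)=\lambda$. |
| $\lambda>h$ | The tail is exponential, with exponent at least $\lambda$. |

The lower bounds apply to all tests, including randomized tests and tests that use no estimator.

### A. Notation

The null $\boldsymbol P$ is an irreducible, aperiodic transition matrix on $m\ge2$ states. It has stationary distribution $\pi$ and entropy rate $h$, which is necessarily positive. We write $\mathbb P$ for its stationary law and $\mathbb P_x$ for its law started at $x$. Logarithms are natural.

A *word of length $n$* is a sequence $w=w_{0:n}$ whose $n$ transitions are all allowed by $\boldsymbol P$. Its null probability and its *cost* are
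$$p(w)=\prod_{i=1}^n\boldsymbol P(w_i|w_{i-1}),\qquad \ell(w)=-\log p(w).$$
For a set $B$ of words, $p(B)=\sum_{w\in B}p(w)$. We abbreviate $\ell_j=\ell(X_{0:j})$ and $b=\log(1/\alpha)$. The positive constants $c,C$ may change from line to line.

## II. Problem Setup

### A. Problem Formulation

The tester observes $X_0,X_1,\ldots$ and stops only to reject. A *level-$\alpha$ test*, for $\alpha\in(0,1)$, is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$. The test we construct satisfies this bound from every initial state.

An *alternative* is a stationary law $Q$ that uses only transitions allowed by $\boldsymbol P$. On a finite state space, this support condition is the bounded likelihood ratio assumption of [1]. The one-sided SPRT for $Q$ at level $\gamma\in(0,1)$ is
$$\sigma_\gamma=\inf\{t\ge1:L_t^*\ge1/\gamma\},\qquad L_t^*=\frac{Q(X_{1:t}|X_0)}{p(X_{0:t})}.$$
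We set $L_t^*=0$ if the initial state has $Q$-probability zero.

**Definition 1.** Fix any $\gamma\in(0,1)$ and write $\sigma=\sigma_\gamma$. The *oracle exponent* of $Q$ is
$$\lambda(Q)=\liminf_{n\to\infty}-\frac1n\log Q(\sigma>n).$$

Our thresholds do not depend on $\gamma$, and $\gamma$ need not equal $\alpha$. If $Q$ has entropy rate $H(Q)$, its divergence rate is $D(Q)=\mathbb E_Q[\ell_1]-H(Q)$. For a first-order chain this is the quantity $D_M(\boldsymbol Q\Vert\boldsymbol P)$ of [1].

### B. Related Work

For first-order alternatives, Sethi et al. [3] strengthen [1] by allowing composite nulls and proving matching first-order upper and lower bounds. Agrawal, Ram and Ramdas [4] give general bounds for i.i.d. data. Ramdas [5] shows that, in i.i.d. models, whenever power one is attainable it is attainable with expected stopping time $O(\log(1/\alpha))$ at each alternative. These works do not cover alternatives with unknown memory.

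Ryabko and Astola [6] use universal codes to test a known finite-memory source consistently against all stationary ergodic alternatives. Consistency does not control moments of the stopping time. Sreedharan and Sharma [7] obtain such moments for a code-based test, assuming moment bounds on the time the code takes to converge. Lai [8] proves asymptotic optimality of SPRTs for dependent data under convergence conditions on the likelihood ratio. Our hypothesis concerns only the stopping time of the SPRT, and we find exactly how strong it must be for a test that does not know $Q$.

Our example belongs to a line of ergodic constructions that plant selected words in a stationary process. Shields [9] and Shields and Weiss [10] use such constructions to rule out universal redundancy rates. The role of the sample size $e^{hn}$ for blocks of length $n$ goes back to Ornstein and Weiss [11] and Marton and Shields [12]. Slow compression does not imply slow rejection, however, and those results do not keep the SPRT fast.

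We also borrow three devices: mixing over Markov orders [13], mixing over countably many block bets (as in [5]), and an exponentiation step in the spirit of Gallager's expurgated bound [14].

## III. Theoretical Results

### A. General Approach

Given a causal estimator $\hat Q_t$, the test of [1] is
$$L_t=\prod_{i=1}^t\frac{\hat Q_i(X_i|X_{0:i-1})}{\boldsymbol P(X_i|X_{i-1})},\qquad \tau_\alpha=\inf\{t:L_t\ge1/\alpha\}.\tag{1}$$
It has level $\alpha$ by Ville's inequality (Appendix A).

For $u\ge0$, let $e^{-\Lambda(u)}$ be the spectral radius of the matrix with entries $\boldsymbol P(j|i)^{1+u}$. For $u>0$, the ratio $\Lambda(u)/u$ is the Rényi entropy rate of order $1+u$ [15].

**Definition 2.** For $r>0$, put $s=r/(r+1)$ and
$$\lambda_c(r)=\max_{0\le u\le s}\frac{\Lambda(u)}{1-s+u}.\tag{2}$$

By Appendix B, $\Lambda$ is smooth and concave, with $\Lambda(0)=0$ and $\Lambda'(0)=h$. Hence $0<\lambda_c(r)\le sh<h$. The function $\lambda_c$ is continuous and strictly increasing. Taking $u=\sqrt{1-s}$ shows that it tends to $h$ as $r\to\infty$.

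For the lower bound, we build an alternative that replays long null-like trajectories on which the given test is slow. For the upper bound, we show that a fast SPRT can stop at only a few words of appreciable null probability. An estimator can then afford to guess the list of those words.

### B. Uniform I.I.D. Case

The main mechanism is already visible for the simplest null.

**Theorem 1.** *Let the null be uniform i.i.d., so that $h=\log m$, and let $0<\lambda<h$. For every level-$\alpha$ test there is a mixing alternative with $\lambda(Q)\ge\lambda$ and*
$$Q(\tau>t)\ge c\,t^{-\lambda/(h-\lambda)}\qquad(t\ge1).$$
*One level-$\alpha$ test satisfies $Q(\tau>t)\le t^{-\lambda/(h-\lambda)+o(1)}$ for every alternative with $\lambda(Q)\ge\lambda$.*

*Proof.* Here $\Lambda(u)=uh$, so $\lambda_c(r)=rh/(r+1)$. Apply Theorems 2 and 3(a) below. ∎

**Remark 1.** The exponent has a simple informal explanation. Suppose the alternative spends a fraction $N^{-r}$ of its time replaying one random-looking word of length $N$. An uninformed test then waits about $N$ steps with probability about $N^{-r}$. Each position in the word has probability $N^{-(r+1)}$, so the SPRT recognizes the replay after $n\approx(r+1)\log N/h$ steps. Its tail is therefore $N^{-r}\approx e^{-nrh/(r+1)}$.

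### C. Markov Case

For a general null, some stretches of a typical trajectory have unusually low cost. They delay the SPRT, and this brings the Rényi entropies into (2).

**Theorem 2.** *Let $r>0$ and let $\tau$ be any level-$\alpha$ test. There are a mixing alternative $Q$ and constants $c,C$ such that*
$$Q(\sigma_\gamma>n)\le\frac C\gamma\,n^Ce^{-\lambda_c(r)n}\qquad\text{for all }n\ge1,\ \gamma\in(0,1),\tag{3}$$
*while*
$$Q(\tau>t)\ge c\,t^{-r}\qquad\text{for all }t\ge1.\tag{4}$$
*In particular, $\mathbb E_Q[\tau^r]=\infty$, although $\mathbb E_Q[\sigma_\gamma]\sim\log(1/\gamma)/D(Q)$ as $\gamma\to0$.*

Let $u$ attain the maximum in (2), and set
$$\beta=1-s+u\in(0,1],\qquad \epsilon=\frac{h-\lambda_c(r)}3,\qquad \delta=\frac{1-\alpha}4.$$
Fix a state $o$, and call a word a *loop* if it begins and ends at $o$. For a word $v$ of length $T$, let $f(v)$ be the probability, over the test's own randomization, that $\tau>T$ on input $v$.

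**Lemma 1.** *There is a constant $A$ such that, for every sufficiently large $N$, some loop $w$ of length $N$ has the following properties, where $T=\lfloor N/4\rfloor$.*

*(a) $\sum_{i=T}^{2T-1}f(w_{i:i+T})\ge\delta T$.*

*(b) $\sum_{i=0}^{N-n}p(w_{i:i+n})^u\le An^2Ne^{-n\Lambda(u)}$ for $1\le n\le N$.*

*(c) Every prefix or suffix of $w$ of length $j$ has cost at least $(h-\epsilon)j-A$.*

*Proof.* Draw $w$ from $\mathbb P$ conditioned on $X_0=X_N=o$. For large $N$, the conditioning event has probability at least $\pi(o)^2/2$.

For $T\le i<2T$, the law of $v=w_{i:i+T}$ has density
$$\frac{\boldsymbol P^i(v_0|o)\,\boldsymbol P^{N-i-T}(o|v_T)}{\pi(v_0)\,\boldsymbol P^N(o|o)}$$
with respect to the stationary law. This density tends to one uniformly as $N\to\infty$. Since $\mathbb P(\tau>T)\ge4\delta$, the average of the $T$ terms in (a) has mean at least $2\delta$ for large $N$. The average lies in $[0,1]$, so (a) holds with probability at least $\delta$.

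Under the unconditioned law, the sum in (b) has mean at most $CNe^{-n\Lambda(u)}$ by Appendix B. Markov's inequality and a union bound over $n$ show that (b) fails with probability at most $2C/A$.

The ergodic theorem gives $\inf_j\{\ell_j-(h-\epsilon)j\}>-\infty$ almost surely. The same holds for costs accumulated backwards in the two-sided stationary chain. Hence the probability that (c) fails tends to zero as $A\to\infty$, uniformly in $N$.

Conditioning multiplies these two failure probabilities by at most $2/\pi(o)^2$. For large $A$ their sum is then less than $\delta$, so some loop has all three properties. ∎

*Proof of Theorem 2.* **Construction.** Let $N_k=2^k+1$. Choose $k_0$ so large that, for all $k\ge k_0$, Lemma 1 supplies a loop $w^{(k)}$ of length $N_k$, and
$$\epsilon N_k\ge\max\{A,\ (r+1)\log(N_k+1)\},\qquad Z:=\sum_{l\ge k_0}N_l^{-r}\le1.\tag{5}$$

Define a Markov chain $Y_t$ on the pairs $(k,i)$ with $k\ge k_0$ and $0\le i<N_k$. We call $k$ the *type*. The chain moves from $(k,i)$ to $(k,i+1)$ until it reaches $(k,N_k-1)$. It then *renews*, moving to $(l,0)$ with probability $q_l\propto N_l^{-(r+1)}$.

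This chain is irreducible, and it is aperiodic because consecutive $N_k$ are coprime. Its stationary distribution gives each state of type $k$ the mass
$$\nu_k=N_k^{-(r+1)}/Z.$$
Start it in stationarity, and output $X_t=w_i^{(k)}$ when $Y_t=(k,i)$. The output law $Q$ is stationary and mixing. It uses only allowed transitions, because all the loops begin and end at $o$.

**The test is slow.** Given $t\ge1$, take the least $k\ge k_0$ with $T_k:=\lfloor N_k/4\rfloor\ge t$. Then $N_k\le Ct$, and Lemma 1(a) gives
$$Q(\tau>t)\ge\nu_k\,\delta T_k\ge c\,t^{-r}.$$

**The SPRT is fast.** If $\sigma_\gamma>n$, the hidden path $y=Y_{0:n}$ and its output word $x$ satisfy
$$\Pr(y)\le Q(x)\le Q(x_{1:n}|x_0)<p(x)/\gamma.\tag{6}$$
We bound the total probability of hidden paths satisfying (6).

Put $K=k_0+\lceil nh/(r\log2)\rceil$. The probability that $Y_0$ or $Y_n$ has type above $K$ is at most $Ce^{-hn}$. We split the remaining paths into two classes.

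*Paths with no renewal at times $1,\ldots,n$.* Such a path stays in one loop, and has probability $\nu_k$ if its type is $k$. Let $M_k$ be the number of these paths of type $k$ that satisfy (6). Each has $p(x)>\gamma N_k^{-(r+1)}$. Lemma 1(b) and the identity $1+(r+1)u=(r+1)\beta$ give
$$M_k\le An^2\gamma^{-u}e^{-n\Lambda(u)}N_k^{(r+1)\beta}.$$
Since $M_k$ is an integer and $\beta\le1$, we have $M_k\le M_k^{1/\beta}$. Using $u\le\beta$ and $\Lambda(u)/\beta=\lambda_c(r)$, we obtain
$$\nu_kM_k\le\frac{(An^2)^{1/\beta}}{Z\gamma}\,e^{-\lambda_c(r)n}.$$
At most $K=O(n)$ types contribute.

*Paths with a renewal.* Such a path is determined by its renewal times and the types of $Y_0$ and $Y_n$. Renewals are at least $N_{k_0}$ apart. By (5), the number of these paths is therefore at most
$$K^2(N_{k_0}+1)^{\lceil n/N_{k_0}\rceil}\le CK^2e^{\epsilon n}.$$
The output consists of a suffix of a loop, at most $n/N_{k_0}$ complete loops, and a prefix of a loop. Lemma 1(c) and (5) give
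$$\ell(x)\ge(h-2\epsilon)n-2A.\tag{7}$$
So the paths in this class that satisfy (6) have total probability at most $CK^2\gamma^{-1}e^{-(h-3\epsilon)n}$, and $h-3\epsilon=\lambda_c(r)$.

Adding the three contributions proves (3). Finally, (3) implies that $Q\ne\mathbb P$ and that the variables $\sigma_\gamma/(1+\log(1/\gamma))$ are uniformly integrable. Lemma 4 in Appendix C then gives the asymptotics of $\mathbb E_Q[\sigma_\gamma]$. ∎

**Remark 2.** For a fixed estimator, $\tau_\alpha$ in (1) increases as $\alpha$ decreases. Applying Theorem 2 to $\tau_{1/2}$ with $r=1$ therefore gives one alternative with $\mathbb E_Q[\tau_\alpha]=\infty$ for every $\alpha\le1/2$. This alternative is ergodic and has bounded one-step likelihood ratios. Of the assumptions that [1] places on the alternative, it lacks only the first-order Markov property.

Finite but unknown memory already rules out a uniform bound.

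**Corollary 1.** *Fix $r$, $\gamma$ and a level-$\alpha$ test $\tau$. There is a sequence of ergodic alternatives, each a Markov chain of finite order, that satisfy (3) at this $\gamma$ with a common constant, and along which $\mathbb E[\tau^r]\to\infty$.*

*Proof.* Repeat the construction with the types $k_0,\ldots,k_1$ only, where $k_1>k_0$. The normalizer $Z$ stays in $[N_{k_0}^{-r},1]$. Thus (3) holds, and (4) holds for $t\le T_{k_1}$, with constants independent of $k_1$.

For $n\ge N_{k_1}$ every hidden path has a renewal. By (5), $q_k\ge N_k^{-(r+1)}\ge e^{-\epsilon N_k}$, so every possible path has probability at least $N_{k_1}^{-2(r+1)}e^{-\epsilon n}$. As $h>3\epsilon$, (6) and (7) are incompatible for large $n$. Hence $\sigma$ is bounded.

Replace the process by its stationary Markov approximation, of an order exceeding both this bound and $T_{k_1}$. The approximation is ergodic and gives the same probability to every word of length up to its order. It therefore preserves the law of $\sigma$, and preserves (4) for $t\le T_{k_1}$. This gives $\mathbb E[\tau^r]\ge c\log T_{k_1}$. Let $k_1\to\infty$. ∎

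### D. Estimators

We now show that Theorem 2 is sharp, using a test of the form (1).

**Theorem 3.** *There is an estimator, depending only on $\boldsymbol P$, whose tests $\tau_\alpha$ have the following properties.*

*(a) Let $r>0$, $\lambda>\lambda_c(r)$ and $A<\infty$. There are $r'>r$ and $C$, depending only on $\boldsymbol P,r,\lambda,A,\gamma$, such that every alternative with $Q(\sigma>n)\le Ae^{-\lambda n}$ for all $n\ge0$ satisfies*
$$Q\big(\tau_\alpha>(1+b)t\big)\le Ct^{-r'}\qquad\text{for all }t\ge1,\ \alpha\in(0,1).$$

*(b) If $Q$ is an ergodic alternative and $\lambda(Q)>\lambda_c(1)$, then $\mathbb E_Q[\tau_\alpha]\sim b/D(Q)$ as $\alpha\to0$. No family of level-$\alpha$ tests has a smaller leading constant.*

*(c) If $Q$ is an alternative and $\lambda(Q)>h$, then for each $\alpha$ there is an integer $I$ such that*
$$Q(\tau_\alpha>t+I)\le(I+1)\,Q(\sigma>t)\qquad\text{for all integers }t\ge0.$$

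The estimator is the predictive distribution of a countable mixture. Each component is a law for $X_1,X_2,\ldots$ given $X_0$. The statistic $L_t$ is then the weighted sum of the components' likelihood ratios, so it dominates each weighted term. We use three families, each of total weight at most $1/4$, and give the remaining weight to the null.

**Frequency bets.** Choose $g$ such that $\boldsymbol P^g$ has positive entries, and let $\kappa$ be its least entry. Let $B$ be a set of words of length $n$ with a common initial state. Cut time into consecutive segments of $g+n$ transitions. Call a segment a *hit* if its last $n$ transitions form a word in $B$. The component for $B$ draws each segment from its conditional null law, reweighted by $1/2$ on hits and renormalized.

We include all sets of the form
$$B(x,a,n,S)=\Big\{w_{0:n}:\ w_0=x,\ \ p(w_{0:j})\ge \tfrac1n e^{-aj}\text{ and }w_{0:j}\notin S\text{ for }1\le j\le n\Big\}.$$
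Here $x$ is a state, $a$ is a positive rational, $n\ge1$, and $S$ is any set of words of length at most $n$. There are at most $m^{n+2}$ such words, so $\sum_Sm^{-(n+2)|S|}\le e$. We take weights proportional to $\omega_a2^{-n}m^{-(n+2)|S|}$, with $\omega_a>0$ summable. The weight $\omega$ of a component then satisfies
$$\log(1/\omega)\le C_a\,n(1+|S|).\tag{8}$$

**Markov components.** We include every finite-order kernel with rational probabilities that are positive exactly on the allowed transitions. Each follows $\boldsymbol P$ until it has enough history.

**Recurrence bets.** For a word $v$ of length $n_0$ and a positive rational $a$, let $E(v,a)$ be the set of allowed infinite paths that begin with $v$ and satisfy $\ell_j\le aj$ for all $j>n_0$.

Suppose $\mathbb P(E(v,a))>0$. By ergodicity, for each $k\ge1$ there is an $I$ such that the event
$$F=\{X_{i:\infty}\notin E(v,a)\text{ for all }0\le i\le I\}$$
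has $\mathbb P_x(F)\le2^{-k}$ for every $x$. We include the null law given $X_0$, reweighted by $1+2^k\mathbf 1_F$ and renormalized. Its weight is $\omega_{v,a}/k^2$, with $\omega_{v,a}>0$ summable. Its likelihood ratio is at least $2^{k-1}$ as soon as every allowed continuation of the data lies in $F$.

The first lemma needs only stationarity, which is why Theorem 3 has no mixing assumption.

**Lemma 2.** *Let a frequency bet on $B$ have weight $\omega$, and suppose $y:=\kappa p(B)>0$. Put $J=\lceil4(b+\log(1/\omega))/y\rceil$. Then every alternative satisfies*
$$Q\big(\tau_\alpha>(g+n)J\big)\le4Q(B)/y.$$

*Proof.* Under the null, each segment is a hit with conditional probability at least $y$. Its normalizing constant is thus at most $1-y/2\le e^{-y/2}$. If the first $J$ segments contain $H$ hits, then
$$\log L_{(g+n)J}\ge\log\omega+Jy/2-H.$$
If the test has not stopped, it follows that $H>Jy/4$. Stationarity gives $\mathbb E_Q[H]=JQ(B)$, and Markov's inequality finishes the proof. ∎

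**Lemma 3.** *Let $u$ attain the maximum in (2), and put $a_*=\Lambda'(u)$ and $d_*=\Lambda(u)-ua_*$. If $\lambda>\lambda_c(r)$, then*
$$\lambda-d_*>r\big(d_*+(a_*-\lambda)_+\big).$$

*Proof.* The derivative of the ratio in (2) is positive at zero, and at the maximizer it has the sign of $(1-s)a_*-d_*$. Hence $(1-s)a_*\ge d_*$, with equality unless $u=s$.

If $u=s$, then $\lambda_c(r)=\Lambda(s)=sa_*+d_*$. If $u<s$, then $\lambda_c(r)=a_*=sa_*+d_*$. Since $s=r(1-s)$, in both cases
$$\lambda>sa_*+d_*\ge(r+1)d_*.$$
The first inequality rearranges to $\lambda-d_*>r(d_*+a_*-\lambda)$. The two together give $\lambda-d_*>rd_*$. ∎

*Proof of Theorem 3.* **Part (a).** Let $\boldsymbol R$ be the tilted chain of Appendix B at the maximizer $u$. Under $\boldsymbol R$, the cost grows at rate $a_*$, and the log-likelihood ratio against $\boldsymbol P$ grows at rate $d_*\ge0$. By Lemma 3, we can choose a rational $a>a_*$ and a number $d>d_*$ such that
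$$\lambda-d>r\eta,\qquad \eta:=d+(a-\lambda)_+>0.\tag{9}$$

*The SPRT has few likely stopping words.* Choose a state $x$ with $Q(X_0=x)\ge1/m$. Call $v$ a *stopping word* if it starts at $x$ and the SPRT stops exactly at its end. Such a word satisfies $p(v)\le\gamma Q(v)/Q(X_0=x)\le mQ(v)$. Summing over stopping words of length $j$ gives
$$\mathbb P_x(\sigma=j)\le m\,Q(\sigma>j-1)\le A_1e^{-\lambda j},\qquad A_1=mAe^\lambda.\tag{10}$$

Let $S_n$ consist of the stopping words $v$ of any length $j\le n$ with $p(v)\ge e^{-aj}/n$. Put $B_n=B(x,a,n,S_n)$. This is exactly the set of words starting at $x$ on which $\sigma>n$ and $\ell_j\le aj+\log n$ for all $j\le n$. By (10) and the hypothesis on $Q$,
$$|S_n|\le A_1n^2e^{(a-\lambda)_+n},\qquad Q(B_n)\le Ae^{-\lambda n}.\tag{11}$$

*The set $B_n$ is not too rare under the null.* Let $\mu$ be the law that starts at $x$, follows $\boldsymbol P$ for $n_0$ steps, and then follows $\boldsymbol R$. Let $G_j$ be the log-likelihood ratio of $\mu$ against $\mathbb P_x$ at time $j$, and put
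$$\Omega=\{G_j\le dj\text{ for all }j\}.$$
We have $G_j=0$ for $j\le n_0$. Given $X_{n_0}$, the variable $\sup_i(G_{n_0+i}-di)$ is almost surely finite, and its law does not depend on $n_0$. The event $\Omega$ fails only if this variable exceeds $dn_0$. Hence $\mu(\Omega)\to1$ as $n_0\to\infty$.

Ville's inequality gives $\mu(\sigma\le n_0)\le\gamma$. Changing measure on each event $\{\sigma=j,\ G_j\le dj\}$ and using (10), we get
$$\mu(\{\sigma<\infty\}\cap\Omega)\le\gamma+A_1\sum_{j>n_0}e^{-(\lambda-d)j}.$$
As $\lambda>d$, we can fix $n_0$ so that $\mu(\{\sigma=\infty\}\cap\Omega)\ge(1-\gamma)/2$.

Since $a>a_*$, the variable $\sup_j(\ell_j-aj)$ is finite $\mu$-almost surely. For all $n$ beyond some $n_1$, it exceeds $\log n$ with probability at most $(1-\gamma)/4$. Therefore
$$p(B_n)\ge e^{-dn}\,\mu(X_{0:n}\in B_n,\ G_n\le dn)\ge\frac{1-\gamma}4e^{-dn}\qquad(n\ge n_1).\tag{12}$$
There are finitely many choices of $x$, so $n_0$ and $n_1$ can be chosen independently of $Q$.

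*Conclusion.* Substituting (8), (11) and (12) into Lemma 2 yields
$$Q\big(\tau_\alpha>C(1+b)n^4e^{\eta n}\big)\le Ce^{-(\lambda-d)n}\qquad(n\ge n_1).$$
For large $t$, take the largest $n$ with $Cn^4e^{\eta n}\le t$, so that $n\sim(\log t)/\eta$. By (9) there is an $r'$ with $r<r'<(\lambda-d)/\eta$, and (a) follows for this $r'$. Enlarging $C$ covers bounded $t$.

**Part (b).** We have $Q\ne\mathbb P$, since otherwise $\sigma=\infty$. The conditional entropies $H(X_k|X_{0:k-1})$ decrease to $H(Q)$, and rational kernels approximate each of them in expected log-loss. By the ergodic theorem, for every $\epsilon>0$ some Markov component has a log-likelihood ratio that grows at rate at least $D(Q)-\epsilon$. Hence $\liminf_t t^{-1}\log L_t\ge D(Q)$ almost surely. Part (a) with $r=1$ makes $\tau_\alpha/(1+b)$ uniformly integrable. Now apply Lemma 4.

**Part (c).** Choose $h<a<\lambda<\lambda(Q)$ with $a$ rational, and choose $x$ as in part (a). Then (10) holds for some $A_1$. For large $n_0$, every stopping word of length $j>n_0$ therefore has cost above $aj$. By the ergodic theorem, we may enlarge $n_0$ so that
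$$\mathbb P_x(\ell_j\le aj\text{ for all }j>n_0)>\gamma.$$
Since $\mathbb P_x(\sigma\le n_0)\le\gamma$, there is a word $v$ of length $n_0$, starting at $x$, on which $\sigma>n_0$ and for which $\mathbb P(E(v,a))>0$. The SPRT never stops on a path in $E(v,a)$.

Choose $k$ with $\omega_{v,a}2^{k-1}/k^2\ge1/\alpha$, and take $I$ and $F$ from the corresponding recurrence bet. If $\tau_\alpha>t+I$, some allowed continuation of $X_{0:t+I}$ lies outside $F$. For some $i\le I$, the word $X_{i:i+t}$ is then a prefix of a path in $E(v,a)$, so the SPRT does not stop on it. Stationarity and a union bound over $i$ prove (c). ∎

Together, the two theorems give an exact criterion, which includes the critical exponent.

**Corollary 2.** *Let $r,\lambda>0$ and $\alpha\in(0,1)$. There is a level-$\alpha$ test with $\mathbb E_Q[\tau^r]<\infty$ for every alternative with $\lambda(Q)\ge\lambda$ if and only if $\lambda>\lambda_c(r)$. The same holds if only mixing alternatives are considered.*

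*Proof.* If $\lambda\le\lambda_c(r)$, use Theorem 2. Otherwise use Theorem 3(a) with any exponent strictly between $\lambda_c(r)$ and $\lambda$. ∎

**Remark 3.** These thresholds describe the worst case. Structured alternatives, such as the first-order chains of [1], can be easy to detect even when $\lambda(Q)$ is small. Adding the estimator of [1] to our mixture increases its regret by only a constant, so both guarantees can be had at once.

## IV. Examples

### A. A Two-State Chain

By concavity of $\Lambda$, the maximum defining $\lambda_c(1)$ is attained at $u=1/2$ exactly when $\Lambda'(1/2)\ge\Lambda(1/2)$. In that case, the threshold for a finite mean is half the Rényi entropy rate of order $3/2$.

Consider the limiting null of the two-state experiment in [1],
$$\boldsymbol P=\begin{pmatrix}0&1\\0.7&0.3\end{pmatrix}.$$
Here $e^{-\Lambda(1/2)}$ is the positive root of $z^2-0.3^{3/2}z-0.7^{3/2}$, and $\Lambda'(1/2)\approx0.288$. Thus $\lambda_c(1)=\Lambda(1/2)\approx0.160$, while $h\approx0.359$.

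### B. Rare Events

Let the null be i.i.d. Bernoulli$(\theta)$ with $\theta\to0$, so that
$$\Lambda(u)=-\log\big((1-\theta)^{1+u}+\theta^{1+u}\big).$$
Dropping the second summand gives $\lambda_c(1)\le-2\log(1-\theta)$. Taking $u=(\log(1/\theta))^{-1/2}$ gives a matching lower bound. Hence
$$\lambda_c(1)\sim2\theta,\qquad\text{whereas}\qquad\Lambda(1/2)\sim\tfrac32\theta,\quad h\sim\theta\log(1/\theta).$$
The maximization in (2) is therefore essential, and for rare events the threshold lies far below $h/2$.

## V. Future Work

Our estimator mixes over lists of words and is not practical. It would be useful to know whether a context-tree estimator, or any efficient estimator, reaches $\lambda_c(1)$.

At $\lambda(Q)=h$, Theorem 3(a) gives finite moments of every order, but we have not determined the best tail. We have also assumed that the null is known. For composite nulls such as those of [3], a first step would be an analogue of (10), which converts the speed of the oracle into a bound on the number of its likely stopping words.

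## Appendix

### A. Ville's Inequality

If $M_t$ is a nonnegative supermartingale with $M_0\le1$, then $\Pr(\exists t:M_t\ge1/\alpha)\le\alpha$ [16]. Under each $\mathbb P_x$, this applies to both $L_t$ and $L_t^*$.

### B. Tilted Chains

Let $M_u$ have entries $\boldsymbol P(j|i)^{1+u}$. By the Perron–Frobenius theorem, its spectral radius $e^{-\Lambda(u)}$ is a simple eigenvalue, and hence is smooth in $u$. Let $\phi$ and $\psi$ be positive left and right eigenvectors with $\phi^\top\psi=1$. Then
$$c\,e^{-n\Lambda(u)}\le\mathbb E_{\mathbb P}[p(X_{0:n})^u]=\pi^\top M_u^n\mathbf 1\le C\,e^{-n\Lambda(u)},$$
with constants depending on $u$. Hölder's inequality now shows that $\Lambda$ is concave.

The matrix
$$\boldsymbol R(j|i)=e^{\Lambda(u)}\boldsymbol P(j|i)^{1+u}\,\psi_j/\psi_i$$
is stochastic, has the same allowed transitions as $\boldsymbol P$, and has stationary distribution $(\phi_i\psi_i)_i$. The derivative of the eigenvalue is $\phi^\top M_u'\psi$, so
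$$\Lambda'(u)=-\sum_{i,j}\phi_i\psi_i\,\boldsymbol R(j|i)\log\boldsymbol P(j|i).$$
In particular, $\Lambda'(0)=h$. Under $\boldsymbol R$, from any initial state, the strong law for Markov chains gives $\ell_n/n\to\Lambda'(u)$. Likewise, the log-likelihood ratio against $\boldsymbol P$ grows at rate $\Lambda(u)-u\Lambda'(u)\ge0$.

### C. Wald's Constant for Ergodic Alternatives

The following argument is standard; compare [8].

**Lemma 4.** *Let $Q\ne\mathbb P$ be an ergodic alternative. Then $D=D(Q)>0$ and $t^{-1}\log L_t^*\to D$ almost surely. Every family of level-$\alpha$ tests $T_\alpha$ satisfies $\liminf_{\alpha\to0}\mathbb E_Q[T_\alpha]/b\ge1/D$.*

*Suppose also that $T_\alpha=\inf\{t:M_t\ge1/\alpha\}$, where $\liminf_t t^{-1}\log M_t\ge D$ almost surely, and that the variables $T_\alpha/(1+b)$ are uniformly integrable. Then $\mathbb E_Q[T_\alpha]/b\to1/D$.*

*Proof.* The number $D$ is the increasing limit of the expected divergences between $Q(\cdot|X_{0:k})$ and $\boldsymbol P(\cdot|X_k)$. If $D=0$, all of them vanish, and stationarity forces $Q=\mathbb P$. The limit of $t^{-1}\log L_t^*$ follows from the Shannon–McMillan–Breiman and ergodic theorems.

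For $0<\epsilon<1/2$ and $n=\lfloor(1-2\epsilon)b/D\rfloor$, a change of measure gives
$$Q(T_\alpha\le n)\le Q\Big(\max_{t\le n}\log L_t^*>(1-\epsilon)b\Big)+\frac{\alpha e^{(1-\epsilon)b}}{\min_x\pi(x)}\longrightarrow0.$$
This proves the lower bound. Under the additional hypotheses, $\limsup_{\alpha\to0}T_\alpha/b\le1/D$ almost surely, and uniform integrability transfers this bound to the expectations. ∎
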